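# Hold the Line: A Sharp Armijo Threshold for Nonmonotone Equality Line Searches on Convex Hölder Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Galli et al. (2026) observed that the slack of a nonmonotone line search plays the role of the accuracy parameter in Nesterov's universal gradient method. *Can it also deliver the universal rate $k^{-(1+\nu)/2}$?* We study their equality line search on convex functions with $\nu$-Hölder gradient, $0<\nu\le1$, and bounded initial level set, in the worst case over all dimensions. With their Zhang–Hager reference value, the rate is exactly $k^{-\nu}$, as for the monotone search. We then optimize over all deterministic, nonincreasing reference values computed from the observed function values. The best exponent equals $(1+\nu)/2$ if and only if the Armijo constant satisfies $c\ge\frac{1-\nu}{2(1+\nu)}$. Below this threshold every such rule loses a power of $k$, and the best exponent tends to $\nu$ as $c\to0$. Strictly above it, a simple new rule attains the universal rate at the last iterate. For $c>1/2$, it does so without knowing the target accuracy or any problem parameter.

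## 1 Introduction

The equality line search of Galli et al. (2026) lets gradient descent (GD) take steps that are as large as an Armijo condition allows. The condition compares the new loss with a reference value $R_k\ge f(w_k)$. Their Proposition 2.8 shows that the resulting steps are *Hölder-aware*. If the gradient is $\nu$-Hölder, the step size is at least of order $\epsilon_k^{(1-\nu)/(1+\nu)}$, where $\epsilon_k=R_k-f(w_k)$ is the slack.

The same estimate, with the target accuracy in place of $\epsilon_k$, gives the rate $k^{-(1+\nu)/2}$ of the universal primal gradient method (Nesterov, 2015). Galli et al. therefore suggest that a nonmonotone line search selects this parameter automatically, although they prove no convex rate. They leave open whether nonmonotone searches are provably faster than monotone ones. They also propose to look for reference values that are more permissive than that of Zhang & Hager (2004). These points lead to one question:

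*Q: What is the best rate that Hölder-awareness can yield, if the reference value may be chosen freely?*

For nonincreasing reference values, the answer depends on the Armijo constant $c$. This parameter usually affects only the prefactor of a complexity bound, but here it changes the exponent.

All our results concern convex functions with $\nu$-Hölder gradient and bounded initial level set. The lower bounds use dimensions that grow with $k$. We prove the following.

- **Bounded memory does not improve the exponent.** With the Zhang–Hager rule and a fixed averaging parameter, the worst-case error is of exact order $k^{-\nu}$. For $\nu<1$, the universal rate requires memory proportional to $k$ (Theorem 2.4).
- **Another nonmonotone rule does improve it.** We introduce a lazy reference value. For every $c\in(0,1)$ and $\nu<1$, a suitable choice of its parameter beats the monotone equality line search by a power of $k$. It attains the universal rate when $c>\frac{1-\nu}{2(1+\nu)}$ (Theorem 2.6).
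- **The threshold is sharp.** If $c<\frac{1-\nu}{2(1+\nu)}$, every deterministic nonincreasing rule based on function values is polynomially slower than the universal rate. This holds even if the rule knows the horizon and all problem parameters (Theorem 2.7). For the value $c=10^{-4}$ of Galli et al., it covers every $\nu\le0.9996$.

## 2 Universal Rates and When to Expect Them

Throughout, $\nu\in(0,1]$, $c,\delta\in(0,1)$, and
$$p:=\frac{1-\nu}{1+\nu},\qquad q:=\frac{1+\nu}{\nu}=\frac2{1-p}.$$

**Definition 2.1 (Problem class).** The class $\mathcal F_\nu(M,D)$ consists of the pairs $(f,w_0)$, in any finite dimension, such that:

- $f$ is convex and differentiable;
- $\|\nabla f(w)-\nabla f(w')\|\le M\|w-w'\|^\nu$ for all $w,w'$;
- the level set $\{f\le f(w_0)\}$ lies within distance $D$ of a minimizer $w^*$.

Write $f^*=f(w^*)$ and $g_k=\nabla f(w_k)$. Given a first trial step $\eta_{0,0}>0$, consider the grid $\Gamma=\{\eta_{0,0}\delta^l:l\in\mathbb Z\}$. GD sets $w_{k+1}=w_k-\eta_kg_k$, where $\eta_k$ is the largest $\eta\in\Gamma$ with
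$$f(w_k-\eta g_k)\le R_k-c\eta\|g_k\|^2.\tag{1}$$
For convex $f$, the positive solutions of (1) form an interval starting at $0$. Hence this is exactly the step returned by Algorithms 2 and 4 of Galli et al. (2026). If $g_k=0$, the method stays at $w_k$.

**Definition 2.2 (Reference rule).** A *rule* sets $R_0=f(w_0)$ and computes $R_k$ deterministically from $f(w_0),\dots,f(w_k)$, subject to
$$f(w_k)\le R_k\le R_{k-1}.$$
It may depend on $\nu,M,D,c,\delta$ and the horizon. Its worst-case error is
$$E_k:=\sup_{(f,w_0)\in\mathcal F_\nu(M,D)}\ \min_{j\le k}\frac{f(w_j)-f^*}{MD^{1+\nu}}.$$

The classical reference values are nonincreasing, and this property keeps the iterates in the initial level set.

**Definition 2.3 (Memory).** A rule has *memory at most* $Q\in[1,\infty]$ if it always satisfies $R_k\le\sum_{i=0}^k\lambda_if(w_{k-i})$ for some probability vector $\lambda$ with $\sum_i(i+1)\lambda_i\le Q$. The vector may depend on $k$ and on the run.

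Every rule has memory at most $\infty$. The maximum of the last $Q$ values (Grippo et al., 1986) has memory at most $Q$. The Zhang–Hager rule with parameter $\xi\in[0,1)$ has the form
$$R_k=(1-\mu_k)R_{k-1}+\mu_kf(w_k),\qquad 1-\xi\le\mu_k\le1,\tag{2}$$
so by induction its memory is at most $1/(1-\xi)$. The case $\xi=0$ is the monotone rule.

Below, $C$ denotes a positive constant that may change from line to line. It may depend on $\nu,c,\delta$ and on the numerical parameters named in the statement. It does not depend on $k,Q,M,D,\eta_{0,0}$ or the dimension.

**Theorem 2.4 (Memory lower bound).** *Every rule with memory at most $Q$ satisfies, for all $k\ge1$,*
$$E_k\ge C^{-1}k^{-\nu}\min\{Q,k\}^{-(1-\nu)/2}.$$
*For the rule (2) with fixed $\xi\in[0,1)$, we have $E_k=\Theta(k^{-\nu})$.*

In particular, no rule improves on $k^{-(1+\nu)/2}$. Rules with bounded memory fall short because their slack is limited by the progress of the last few iterations. We therefore hold the reference value fixed until lowering it gains a fraction of the progress made in the second half of the run.

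**Definition 2.5 (Lazy rule).** For $\omega>0$, set
$$R_{k+1}=\begin{cases}f(w_{k+1})&\text{if }R_k-f(w_{k+1})\ge\omega\,(R_{\lceil k/2\rceil}-R_k),\\ R_k&\text{otherwise.}\end{cases}$$

**Theorem 2.6 (Rate of the lazy rule).** *Let $\bar\gamma\in[0,1]$ satisfy $\bar\gamma<2c$. There is $\omega_0>0$, depending only on $c$ and $\bar\gamma$, with the following property. For every $\omega\in(0,\omega_0]$, every $\nu\in(0,1]$ and every $(f,w_0)\in\mathcal F_\nu(M,D)$, the lazy rule gives*
$$f(w_k)-f^*\le CMD^{1+\nu}k^{-\nu/(1-\gamma)}\qquad\text{for all }k\ge1,$$
*where $\gamma:=\min\{p,\bar\gamma\}$.*

For $\gamma=p$, the exponent is $(1+\nu)/2$. If $c>1/2$ we may take $\bar\gamma=1$, and a single value of $\omega$ then gives the universal rate for all $\nu,M,D$.

The condition $\gamma<2c$ has the following origin. Suppose that the reference value stays at $R$ and the slack stays at $\sigma$. For $\lambda\ge\sigma$, a step of size $\eta$ increases the squared distance to $\{f\le R-\lambda\}$ by at most $\eta\,(\sigma/c-2(\lambda-\sigma))$. Integrating over the levels with weight $\lambda^{-2-\gamma}$ gives
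$$\frac{\eta\,\sigma^{-\gamma}}{1+\gamma}\Big(\frac1c-\frac2\gamma\Big).$$
Hölder-awareness bounds $\eta\sigma^{-p}$ from below. So when $p<2c$, the integrated distance falls by a constant at each step, however small the slack is. Our main result shows that the threshold in this computation cannot be improved.

**Theorem 2.7 (Sharp threshold).** *Fix $M,D,\delta,\eta_{0,0}$. Let $E_k^*$ be the infimum of $E_k$ over all rules, and let $\alpha^*$ be the supremum of the $\alpha$ for which $E_k^*=O(k^{-\alpha})$.*

1. *If $c>p/2$, then $E_k^*=\Theta(k^{-(1+\nu)/2})$. If $c=p/2$, then $\alpha^*=(1+\nu)/2$.*
2. *If $c<p/2$, then $\dfrac{\nu}{1-2c}\le\alpha^*<\dfrac{1+\nu}2$.*
3. *For fixed $\nu$, we have $\alpha^*\to\nu$ as $c\to0$.*

### 2.1 Hard Functions for Every Rule

A rule that holds $R_k$ fixed gains slack whenever the loss decreases. Our hard functions remove that slack by sending the iterate uphill in new coordinates. While the iterate comes back down, the slack is small and the steps are short. Repeating this inside each descent, at smaller and smaller scales, gives the following criterion.

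**Proposition 2.8 (Cascade lower bound).** *Let $\pi\in(0,1)$, $\beta\ge1$ and $0=x_0<\dots<x_n=1$. Put*
$$\rho=\frac{c+(1-\pi)^{1+1/c}}{1+c}.$$
*If*
$$\sum_{i=1}^n\left(\frac{(1-\pi)(x_i-x_{i-1})}{(\rho+(1-\rho)x_i)^p}\right)^{\beta}>1,\tag{3}$$
*then every rule satisfies $E_k\ge C^{-1}k^{-(1+\nu)/(2\beta)}$ for all $k\ge1$. The constant does not depend on the rule.*

All proofs are in Appendix B.

## 3 A Numerical Example

Let $\nu=1/2$, so that the threshold is $c=1/6$. For $c=10^{-4}$, choose $\pi=10^{-3}$, $n=2$, $x_1=0.02$ and $\beta=4/3$. Then $\rho<1.5\cdot10^{-4}$, and the two terms in (3) exceed $0.0307$ and $0.9720$. Hence Proposition 2.8 applies, and we obtain the following exponents.

| Reference rule | Armijo constant | Worst-case exponent for $\nu=1/2$ |
|---|---|---|
| Monotone, or Zhang–Hager with fixed $\xi$ | any | exactly $1/2$ |
| Best possible rule | $10^{-4}$ | between $0.5001$ and $9/16$ |
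| Best possible rule | $c<1/6$ | less than $3/4$ |
| Lazy rule with small $\omega$ | $c>1/6$ | $3/4$, which is optimal |

## 4 Related Works

Grapiglia & Sachs (2021) bound the complexity of finding approximately stationary points with general nonmonotone line searches. Pinheiro & Grapiglia (2024) treat Hölder gradients under summable slack. These nonconvex upper bounds do not show a gain from nonmonotonicity.

On convex Hölder classes, Oikonomidis et al. (2024) obtain $O(k^{-\nu})$ without an accuracy parameter. Orabona (2023), building on work of Levy, obtains the universal exponent for averaged iterates by normalizing gradients. Jiang et al. (2026) give other universal methods that need no target accuracy. Our contribution is to determine when the equality line search can reach the universal exponent.

Our lower bounds are specific to this line search. Accelerated methods reach the exponent $(1+3\nu)/2$ (Nesterov, 2015). For $\nu=1$, predetermined long steps already beat $1/k$ (Altschuler & Parrilo, 2025), and Jeong & Hong (2026) prove a matching lower bound for such schedules.

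Several ingredients have precedents:

- Holding a reference value for several iterations appears in the watchdog technique (Chamberlain et al., 1982) and in Dai & Zhang (2001).
- Measuring distances to points other than minimizers comes from last-iterate analyses of subgradient methods (Shamir & Zhang, 2013; Zamani & Glineur, 2023).
- Raising the loss with one new coordinate per step is used in the lower bounds of Harvey et al. (2019) and Zamani & Glineur (2023).
- Lemma B.3 is a special case of known convex extension results (Azagra et al., 2018), with a growth bound added. Its proof follows the conjugation method of Taylor et al. (2017).

To our knowledge, the threshold, the lazy rule and the cascade are new.

## 5 Conclusion

On convex Hölder classes with $\nu<1$, a nonincreasing reference value gives the equality line search the universal rate only if its memory grows linearly and $c\ge\frac{1-\nu}{2(1+\nu)}$. The configuration of Galli et al. (2026) has bounded memory, and its Armijo constant is below the threshold unless $\nu$ is very close to $1$. The lazy rule with $c>1/2$ attains the universal rate for every $\nu$.

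Some questions remain. We do not determine $\alpha^*$ below the threshold, or the subpolynomial factor at it. We count iterations, and we measure distance by the radius of the initial level set, which can exceed $\|w_0-w^*\|$. The hard functions depend on the rule and the horizon. Fixed dimension, randomized rules and reference values that may increase are not covered, and we make no claim about the training of neural networks.

## A Algorithms

**Algorithm 1: GD with an equality line search and the lazy rule**

**Input:** $w_0$, $c,\delta\in(0,1)$, $\eta_{0,0}>0$, $\omega>0$. Set $R_0=f(w_0)$ and $\eta=\eta_{0,0}$.

For $k=0,1,\dots$, as long as $g_k\ne0$:

1. While $\eta$ satisfies (1), replace $\eta$ by $\eta/\delta$.
2. While $\eta$ violates (1), replace $\eta$ by $\delta\eta$.
3. Set $w_{k+1}=w_k-\eta g_k$ and compute $R_{k+1}$ from Definition 2.5.

## B Mathematical Details and Proofs

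The proofs are arranged in three parts.

- B.1 bounds the time for which the slack can stay small, and B.2 deduces the rate of the lazy rule.
- B.3 turns a scalar recursion into a convex function on which GD follows prescribed step sizes.
- B.4 and B.5 apply this construction, and B.6 derives the threshold.

### B.1 Hölder-Awareness and Waiting Times

For the upper bounds, we rescale so that $M=D=1$ and $f^*=0$. This changes only the grid, since the lazy rule and (2) commute with increasing affine changes of the values. We use the Hölder descent lemma
$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\|w'-w\|^{1+\nu}.$$
At $w=w^*$, it gives $R_k\le R_0\le1$. We only consider iterations before a minimizer is reached, since the bounds are trivial afterwards. Put
$$\epsilon_k=R_k-f(w_k),\qquad s_k=R_k-f(w_{k+1}),\qquad\sigma_k=\max\{\epsilon_k,s_k\}.$$
By (1), $s_k\ge c\eta_k\|g_k\|^2>0$. The first claim below is a two-sided version of Proposition 2.8 of Galli et al. (2026).

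**Lemma B.1.** *We have $\eta_k\ge\delta(1-c)^2\sigma_k^p$. If $\epsilon_k\le R_k/2$, then $s_k\ge C^{-1}R_k^q$.*

*Proof.* Let $\ell=\eta_k\|g_k\|/\delta$ and $z=\epsilon_k+\ell\|g_k\|$. Convexity gives $s_k\le\epsilon_k+\eta_k\|g_k\|^2$, so $z\ge\sigma_k$. The step $\eta_k/\delta$ violates (1), so the descent lemma gives
$$\ell^{1+\nu}>\epsilon_k+(1-c)\ell\|g_k\|\ge(1-c)z.$$
Since $2/(1+\nu)=1+p$, we obtain
$$\frac{\eta_k}\delta=\frac{\ell^2}{\ell\|g_k\|}\ge\frac{\ell^2}z\ge(1-c)^2z^p.$$

If $\epsilon_k\le R_k/2$, then convexity and $D=1$ give $\|g_k\|\ge f(w_k)\ge R_k/2$. Hence $s_k\ge c\delta(1-c)^2s_k^pR_k^2/4$. The second claim follows from $q=2/(1-p)$. ∎

**Lemma B.2 (Waiting time).** *Let $\bar\gamma$ and $\gamma$ be as in Theorem 2.6. There is $\vartheta\in(0,1/2]$, depending only on $c$ and $\bar\gamma$, with the following property. If $R_k=R$ and $\sigma_k\le S\le\vartheta R$ for $n$ consecutive indices $k$, then*
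$$n\le C(S/R^q)^{1-\gamma}.$$

*Proof.* Put $\Lambda=S/\vartheta\le R$. For $f(w)\le R$, define
$$\Delta_\lambda(w)=\operatorname{dist}(w,\{f\le R-\lambda\})^2,\qquad\Phi(w)=\int_0^\Lambda\Delta_\lambda(w)\,\lambda^{-2-\gamma}\,d\lambda.$$
The point $w+(\lambda/R)(w^*-w)$ has value at most $R-\lambda$. Thus $\Delta_\lambda(w)\le\lambda^2/R^2$. Since $\gamma\le p<1$,
$$0\le\Phi(w)\le CS^{1-\gamma}/R^2.\tag{4}$$

Fix one of the $n$ steps, and drop the index from $\eta,\epsilon,s,\sigma$. Note that $\|w_{k+1}-w_k\|^2\le\eta s/c$. We bound the contributions to $\Phi(w_{k+1})-\Phi(w_k)$ from three ranges of $\lambda$.

*Range $\lambda\le s$.* Here $\Delta_\lambda(w_{k+1})=0$, so the contribution is nonpositive.

*Range $s<\lambda<\sigma$.* This range is nonempty only if $\sigma=\epsilon$. With $t=\frac{\lambda-s}{\sigma-s}$, the point $w_{k+1}+t(w_k-w_{k+1})$ has value at most $R-\lambda$. Hence $\Delta_\lambda(w_{k+1})\le t^2\eta s/c\le t\eta s/c$. The contribution is at most
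$$\frac{\eta s\,\sigma^{1-\gamma}}{c(\sigma-s)}\int_s^\sigma\frac{\lambda-s}{\lambda^3}\,d\lambda=\frac{\eta(\sigma-s)}{2c\,\sigma^{1+\gamma}}\le\frac{\eta(\sigma-s)}{c(1+\gamma)\sigma^{1+\gamma}}.$$

*Range $\lambda\ge\sigma$.* Let $z$ be the projection of $w_k$ onto $\{f\le R-\lambda\}$. By convexity, $\langle g_k,w_k-z\rangle\ge\lambda-\epsilon\ge\lambda-\sigma$. Expanding $\|w_{k+1}-z\|^2$ gives
$$\Delta_\lambda(w_{k+1})-\Delta_\lambda(w_k)\le\eta s/c-2\eta(\lambda-\sigma).$$
Since $\Lambda\ge\sigma/\vartheta$, the contribution is at most
$$\frac{\eta s}{c(1+\gamma)\sigma^{1+\gamma}}-2\eta\sigma^{-\gamma}\int_1^{1/\vartheta}(t-1)t^{-2-\gamma}\,dt.$$

Adding the three bounds yields $\Phi(w_k)-\Phi(w_{k+1})\ge J\eta\sigma^{-\gamma}$, where
$$J=2\int_1^{1/\vartheta}(t-1)t^{-2-\gamma}\,dt-\frac1{c(1+\gamma)}.$$
The quantity $J$ is continuous in $\gamma\in[0,\bar\gamma]$. As $\vartheta\downarrow0$, it increases to $(2/\gamma-1/c)/(1+\gamma)>0$, read as $+\infty$ at $\gamma=0$. By compactness, a single $\vartheta$ makes $J$ positive on all of $[0,\bar\gamma]$.

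Finally, $\epsilon\le R/2$, so Lemma B.1 gives
$$\eta\sigma^{-\gamma}\ge C^{-1}\sigma^{p-\gamma}\ge C^{-1}R^{q(p-\gamma)}.$$
Summing over the $n$ steps and using (4) proves the claim, because $2+q(p-\gamma)=q(1-\gamma)$. ∎

### B.2 Proof of Theorem 2.6

Set $\omega_0=\vartheta/3$ and $\alpha=\nu/(1-\gamma)\le1$. It suffices to prove
$$R_{4n}\le\max\{R_n/4,\ Cn^{-\alpha}\}\qquad(n\ge1).\tag{5}$$
Indeed, induction then gives $R_{4^i}\le4\max\{1,C\}\,4^{-i\alpha}$, and $R_k$ is a nonincreasing upper bound on $f(w_k)$.

Write $\bar R=R_{4n}$ and assume $\bar R>R_n/4$. Let $P_k=R_{\lceil k/2\rceil}-R_k$, and call step $k$ a *reset* if $s_k\ge\omega P_k$. After a reset, $\epsilon_{k+1}=0$. After any other step, $\epsilon_{k+1}=s_k<\omega P_k$.

For $2n-1\le k\le4n$, we have $P_k\le R_n-\bar R\le3\bar R$. Therefore
$$\omega P_k\le\vartheta\bar R\quad\text{and}\quad\epsilon_k\le\vartheta\bar R\le R_k/2\qquad(2n\le k\le4n).\tag{6}$$

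Cut the steps $2n,\dots,4n-1$ after each reset. This gives blocks starting at $2n=k_0<\dots<k_m$. Within a block, $R_k$ is constant and $P_k$ is nonincreasing. All steps of block $0$ except the last have $\sigma_k\le\vartheta\bar R$. For $i\ge1$, all steps of block $i$ except the last have $\sigma_k\le\omega P_{k_i}$.

Put $Z_i=R_{2n}-R_{k_i}\le3\bar R$. For $i\ge1$, the reset $k=k_i-1$ satisfies
$$Z_i-Z_{i-1}=s_k\ge\omega P_k\ge\omega Z_{i-1},\qquad\omega P_{k_i}\le\omega(P_k+s_k)\le2Z_i.$$
If $m\ge1$, then (6) and Lemma B.1 also give $Z_1\ge C^{-1}\bar R^q$.

By Lemma B.2, block $i\ge1$ has length at most
$$1+C(Z_i/\bar R^q)^{1-\gamma}\le C(Z_i/\bar R^q)^{1-\gamma}.$$
Block $0$ has length at most $1+C\bar R^{(1-q)(1-\gamma)}$. The $Z_i$ grow geometrically and are at most $3\bar R$, and $\bar R\le1$. Summing the lengths therefore gives
$$2n\le C\bar R^{(1-q)(1-\gamma)}=C\bar R^{-1/\alpha}.$$
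This proves (5). ∎

### B.3 From Schedules to Convex Functions

We now drop the normalization of B.1.

**Lemma B.3 (Interpolation).** *Let $\kappa>0$, and let $(w_i,g_i,f_i)$ be a finite family of triples that includes $(0,0,0)$. Suppose that*
$$f_i-f_j-\langle g_j,w_i-w_j\rangle\ge\kappa(\|g_i\|^q+\|g_j\|^q)\qquad(i\ne j).\tag{7}$$
*Then there is a convex differentiable $f$ with $f(w_i)=f_i$ and $\nabla f(w_i)=g_i$ for all $i$. Its gradient is $\nu$-Hölder with constant $4\kappa^{-\nu}$, and*
$$f(w)\ge\|w\|-\max_i\|w_i\|-\kappa.$$

*Proof.* Let $f$ be the convex conjugate of
$$\Psi(g)=\max_i\big\{\langle g,w_i\rangle-f_i+2^{1-q}\kappa\|g-g_i\|^q\big\}.$$
It is finite because $\Psi$ grows superlinearly. By (7) and $\|g-g'\|^q\le2^{q-1}(\|g\|^q+\|g'\|^q)$, the index $j$ attains the maximum at $g=g_j$. Hence $w_j\in\partial\Psi(g_j)$. This gives $g_j\in\partial f(w_j)$ and $f(w_j)=f_j$.

For $q\ge2$, Lemma 4 of Nesterov (2008) states that
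$$\|y\|^q\ge\|x\|^q+q\|x\|^{q-2}\langle x,y-x\rangle+2^{2-q}\|y-x\|^q.$$
Subgradients of $\Psi$ are convex combinations of gradients of active terms. Thus, for $w\in\partial\Psi(g)$,
$$\Psi(g')\ge\Psi(g)+\langle w,g'-g\rangle+2^{3-2q}\kappa\|g'-g\|^q.$$
Adding the same inequality for $w'\in\partial\Psi(g')$ and using Cauchy–Schwarz gives
$$\|g-g'\|\le(2^{2q-4}/\kappa)^\nu\|w-w'\|^\nu\le4\kappa^{-\nu}\|w-w'\|^\nu.$$
So $\partial f$ is single-valued and Hölder continuous.

Finally, comparison with the triple $(0,0,0)$ in (7) gives $f_i\ge\kappa\|g_i\|^q$. Hence $\Psi(g)\le\max_i\|w_i\|+\kappa$ for unit vectors $g$, which proves the growth bound. ∎

**Schedules.** Fix $K\ge1$ and $0<\zeta\le(1-c)/2$. A *schedule* consists of the following data.

- Step sizes $\eta_0,\dots,\eta_{N-1}\in\Gamma$ with $\eta_{j+1}\le K\eta_j$. We put $\eta_N=\eta_{N-1}$, $\tau_j=\sum_{i<j}\eta_i$ and $T=\tau_N$, and we require $T\ge1$.
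- Deadlines $t_j\in\{j+1,\dots,N\}$. We put $L_j=\tau_{t_j}-\tau_{j+1}$.
- Fractions $\theta_j\ge0$, equal to zero when $L_j=0$, such that
$$\theta_j(1+cL_j/\eta_j)\le1-\zeta.\tag{8}$$

Step $j$ will add to the loss a fraction $\theta_j$ of the slack. This addition then decays linearly and vanishes at the deadline.

Formally, fix a rule. Start from $\phi_0(\tau)=2-\tau/T$ and $u_{-1}=\eta_0/T$, and define successively
$$
\begin{aligned}
m_j&=\frac{\zeta u_{j-1}}{1+K}, & f_j&=\phi_j(\tau_j)+m_j,\\
\epsilon_j&=R_j-f_j, & u_j&=R_j-\phi_j(\tau_{j+1}),\\
h_j&=\theta_j\epsilon_j, & \phi_{j+1}(\tau)&=\phi_j(\tau)+a_j^2(\tau_{t_j}-\tau)_+.
\end{aligned}\tag{9}
$$
Here $R_j$ is the output of the rule on $f_0,\dots,f_j$, and $a_j=\sqrt{h_j/L_j}$, with $a_j=0$ if $L_j=0$.

Each $\phi_j$ is convex and decreasing, and $\phi_{j+1}\ge\phi_j\ge1$ on $[0,T]$. With $d_j=\phi_j(\tau_j)-\phi_j(\tau_{j+1})>0$, we have
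$$u_j=\epsilon_j+m_j+d_j,\qquad R_j-f_{j+1}=u_j-h_j-m_{j+1}.\tag{10}$$
The last quantity is positive, since $h_j\le(1-\zeta)u_j$ and $m_{j+1}\le\zeta u_j/2$. So the rule can be applied at every step.

**Proposition B.4 (Realization).** *Suppose that $u_j^p\le\eta_j$ for all $0\le j<N$. Then there is $(f,w_0)\in\mathcal F_\nu(C_0,C_0\sqrt T)$ with $f^*=0$ on which GD with the given rule satisfies $f(w_j)=f_j\ge1$ for all $j<N$. The constant $C_0$ depends only on $c,\nu,K,\zeta$.*

*Proof.* Take orthonormal vectors $e,e_0,\dots,e_{N-1},e'_0,\dots,e'_N$, and put $r_j=\sqrt{\frac{1+c}{2c}\eta_jm_j}$. For numbers $b_j\ge a_jL_j/\eta_j$ to be chosen, set $o_j=\eta_jb_j-a_jL_j\ge0$ and
$$w_j=\frac{2T-\tau_j}{\sqrt T}\,e+\sum_{i<j}\big(o_i+a_i(\tau_{t_i}-\tau_j)_+\big)e_i+r_je'_j,$$
$$\tilde g_j=\frac e{\sqrt T}+\sum_{i:\,i<j<t_i}a_ie_i-b_je_j,\qquad g_j=\tilde g_j+\frac{r_je'_j-r_{j+1}e'_{j+1}}{\eta_j}.$$
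Comparing coordinates gives $w_{j+1}=w_j-\eta_jg_j$.

**Step 1: the Armijo condition holds with equality.** Since $d_j=\eta_j(1/T+\sum_{i<j<t_i}a_i^2)$, we have
$$c\eta_j\|g_j\|^2=cd_j+c\eta_jb_j^2+\frac{1+c}2\Big(m_j+\frac{\eta_{j+1}}{\eta_j}m_{j+1}\Big).$$
At the smallest permitted $b_j$, we have $\eta_jb_j^2=h_jL_j/\eta_j$. By (8) and $c\le\frac{1+c}2\le1-\zeta$, this choice gives
$$c\eta_j\|g_j\|^2+h_j+m_{j+1}\le(1-\zeta)(d_j+m_j+\epsilon_j)+(1+K)m_{j+1}=u_j.$$
Increase $b_j$ until the left side equals $u_j$. By (10),
$$f_{j+1}=R_j-c\eta_j\|g_j\|^2,\qquad c\eta_j\|g_j\|^2\le u_j.\tag{11}$$

**Step 2: the convexity inequalities hold with a margin.** Consider the convex function
$$F(w)=\frac{|\langle e,w\rangle|}{\sqrt T}+\sum_{i<N}\max\big\{0,\ -b_i\langle e_i,w\rangle,\ a_i(\langle e_i,w\rangle-o_i)\big\}.$$
Checking each coordinate shows that $F(w_j)=\phi_j(\tau_j)$ and $\tilde g_j\in\partial F(w_j)$. Also $F(0)=0$ and $0\in\partial F(0)$.

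Add an index $*$ with $w_*=g_*=\tilde g_*=0$ and $f_*=m_*=0$. For distinct $i,j\in\{*,0,\dots,N-1\}$,
$$\langle g_j-\tilde g_j,w_j\rangle=\frac{1+c}{2c}m_j,\qquad\langle g_j-\tilde g_j,w_i\rangle\le0.$$
Together with the subgradient inequality for $F$, this yields
$$f_i-f_j-\langle g_j,w_i-w_j\rangle\ge m_i+\frac{1-c}{2c}m_j\ge\zeta(m_i+m_j).\tag{12}$$

**Step 3: the margin controls the gradients.** We claim that $u_j\le(1+K)u_{j-1}$. For $j=0$, we have $u_0=m_0+u_{-1}\le2u_{-1}$. For $j\ge1$, convexity of $\phi_{j-1}$ gives
$$u_j\le R_{j-1}-\phi_{j-1}(\tau_{j+1})\le u_{j-1}+Kd_{j-1}\le(1+K)u_{j-1}.$$
By (11) and the hypothesis, $\|g_j\|^2\le u_j^{1-p}/c$. Therefore
$$\|g_j\|^q\le c^{-q/2}u_j\le c^{-q/2}(1+K)^2m_j/\zeta.$$
Hence (12) implies (7) with $\kappa=\zeta^2c^{q/2}/(1+K)^2\le1$. Let $f$ be the function given by Lemma B.3. It is minimized at $0$, with value $0$.

**Step 4: the level set is bounded.** We have $m_0\le1$ and $R_0=2+m_0\le3$, so $u_j\le2$. Also $\|w_0\|^2\le(4+1/c)T$. Taking $i=*$ in (12) gives $\langle g_j,w_j\rangle\ge0$, so by (11),
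$$\|w_{j+1}\|^2\le\|w_j\|^2+2\eta_j/c.$$
Thus $\|w_j\|^2\le(4+3/c)T$ for all $j$. By the growth bound, $\{f\le f_0\}$ lies in the ball of radius $\sqrt{(4+3/c)T}+4\le C_0\sqrt T$ around $0$.

**Step 5: the line search returns $\eta_j$.** For $j\le N-2$, consider the convex function
$$\eta\mapsto f(w_j-\eta g_j)-R_j+c\eta\|g_j\|^2.$$
It is negative for small $\eta>0$, and it vanishes at $\eta_j$ by (11). It is therefore positive beyond $\eta_j$. Since $\eta_j\in\Gamma$, induction shows that GD generates $w_0,\dots,w_{N-1}$. ∎

**Rescaling.** Rescaling the argument and the values of $f$ maps any class $\mathcal F_\nu(M',D')$ onto $\mathcal F_\nu(M,D)$ and preserves the normalized error. It maps grids to grids, and rules to rules with the same memory.

Suppose now that, for every grid and every rule with memory at most $Q$, Proposition B.4 applies with $N\ge k+1$ and $T\le\bar T$. Suppose also that $\bar T,K,\zeta$ do not depend on the grid or the rule. Taking $(M',D')=(C_0,C_0\sqrt{\bar T})$, we conclude that every such rule satisfies
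$$E_k\ge C_0^{-2-\nu}\,\bar T^{-(1+\nu)/2}.\tag{13}$$

### B.4 Proof of Theorem 2.4

Let $N=k+1$. Since $R_j\le f_0$, the memory condition for $j<N$ also holds with $Q$ replaced by $\bar Q=\min\{Q,N\}$.

Take $K=1$, $\zeta=(1-c)/2$, $t_j=j+1$ and $\theta_j=0$. Let every step size be the grid point in $[(2\bar Q/N)^p,(2\bar Q/N)^p/\delta)$. Then
$$1\le T\le\bar T:=2N^{1-p}\bar Q^p/\delta.$$
In (9), we have $f_j=2-j/N+m_j$. The memory condition gives
$$u_j\le\bar Q/N+\max_{i\le j}m_i.$$
Since $u_{-1}=1/N$ and $m_i\le u_{i-1}/2$, induction yields $u_j\le2\bar Q/N$. Hence $u_j^p\le\eta_j$. The lower bound follows from (13), because $(1-p)\frac{1+\nu}2=\nu$ and $p\frac{1+\nu}2=\frac{1-\nu}2$.

For the upper bound under (2), return to the notation of B.1. We have $R_j-R_{j+1}\ge(1-\xi)s_j$. For $j\ge1$, there are two cases:

- If $\epsilon_j\le R_j/2$, then Lemma B.1 gives $s_j\ge C^{-1}R_j^q$.
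- Otherwise $s_{j-1}\ge\epsilon_j>R_j/2\ge R_j^q/2$.

In both cases $R_{j-1}-R_{j+1}\ge C^{-1}R_j^q$. Summing over $j=n+1,n+3,\dots,3n-1$ gives $R_n\ge C^{-1}nR_{4n}^q$. This implies (5) with $\alpha=1/(q-1)=\nu$, and hence $E_k\le Ck^{-\nu}$. ∎

### B.5 Proof of Proposition 2.8

**Constants.** Note that $0<\rho<1$. Put $y_n=1$. Because (3) is strict, we can choose $y_i\in(\rho+(1-\rho)x_i,\,1]$ for $i<n$ so that
$$z_i:=(1-\pi)(x_i-x_{i-1})y_i^{-p}\qquad\text{satisfy}\qquad\sum_{i=1}^nz_i^\beta\ge1.$$
Since $y_i^p\ge y_i\ge x_i$, we have $z_i\le1-\pi$.

For small $\zeta\in(0,(1-c)/2]$ and $\varepsilon>0$, put
$$A=\frac{1-2\zeta}c,\qquad\rho'=\frac{1+A\zeta+A\big((1+\varepsilon)(1-\pi)\big)^{1+A}}{1+A}.$$
As $\zeta,\varepsilon\to0$, we have $\rho'\to\rho$. Choose first $\zeta$ and then $\varepsilon$ so that
$$(1+A)\varepsilon\le(1-\pi)\zeta,\qquad\rho'\le1,\qquad\rho'+(1-\rho')(1+\varepsilon)x_i\le y_i\quad(i<n).\tag{14}$$
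Finally, put
$$K=\frac1{\delta\rho},\qquad B=\frac1{\delta\varepsilon\min\{\pi,z_1,\dots,z_n\}}.$$

**The tree.** A *cell* has a nominal length $L$, a height $Y$, and size $L/Y^p$. A cell of size at most $B$ is a *leaf*. Any other cell consists of a *head* of nominal length $\pi L$, followed by $n$ children. Child $i$ is a cell with nominal length $(1-\pi)(x_i-x_{i-1})L$ and height $y_iY$. Its size is $z_i$ times that of its parent, so the recursion terminates.

The root has nominal length $2B(k+1)^{1/\beta}$ and height $2$. Its size is at least $B(k+1)^{1/\beta}>B$. Replacing a cell by its children does not decrease the sum of the $\beta$-th powers of the sizes. Hence there are at least $k+1$ leaves.

**The step sizes.** Call each head and each leaf a *zone*, and give it the height $Y$ of its cell. Order the zones from left to right. Fill a zone of nominal length $\ell$ with $\lceil\ell/\eta\rceil$ steps of size $\eta$, where $\eta$ is the grid point in $[Y^p,Y^p/\delta)$.

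The choice of $B$ ensures $\ell\ge Y^p/(\delta\varepsilon)$, so $\eta\le\varepsilon\ell$. Consequently, the step sizes in any union of zones sum to between $1$ and $1+\varepsilon$ times its nominal length. In particular,
$$N\ge k+1,\qquad1\le T\le\bar T:=2(1+\varepsilon)B(k+1)^{1/\beta}.$$

The first and last zones of a cell have the height of that cell, because $y_n=1$. All $y_i$ lie in $[\rho,1]$. Thus the heights of consecutive zones differ by a factor of at most $1/\rho$, and $\eta_{j+1}\le K\eta_j$.

**Deadlines and fractions.** For a step $j$ in a leaf, set $t_j=j+1$ and $\theta_j=0$. For a step $j$ in the head of a cell whose last step is $t-1$, set
$$t_j=t,\qquad\lambda_j=\frac{\eta_j}{\tau_t-\tau_j},\qquad\theta_j=A\lambda_j.$$
Then $\lambda_j\le\varepsilon/(1-\pi)$, so $(1+A)\lambda_j\le\zeta$ by (14). Condition (8) holds because
$$\theta_j(1+cL_j/\eta_j)=A\lambda_j+Ac(1-\lambda_j)\le\zeta+(1-2\zeta).$$
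This defines a schedule that does not depend on the rule. Now run (9) with an arbitrary rule.

**Claim.** *Every cell of height $Y$ that occupies the steps $l,\dots,t-1$ satisfies*
$$R_l-\phi_l(\tau_t)\le Y.\tag{15}$$

For $l\le j<t$, we have $R_j\le R_l$ and $\phi_j(\tau_{j+1})\ge\phi_l(\tau_t)$. So (15) implies $u_j\le Y$ throughout the cell. It follows that $u_j^p\le\eta_j$ in every zone, and (13) then proves the proposition.

*Proof of the claim.* For the root, $R_0-\phi_0(T)=1+m_0\le2$. We visit the cells in depth-first order, parents first. Assume (15) for a cell that is not a leaf and for all earlier cells. We prove it for the children of this cell.

Let the head occupy the steps $l,\dots,l_0-1$, and let child $i$ occupy the steps $l_{i-1},\dots,l_i-1$. Thus $l_n=t$.

For a head step $j$, we have $u_{j-1}\le Y/\rho$. Indeed, step $j-1$ lies in the same zone or in the previous one, and $u_{-1}\le1$ covers the case $j=0$. Hence $m_j\le\zeta Y$.

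Next let $l\le j\le l_0$. Each step before $j$ lies in the head of this cell, in the head of an ancestor, or in a cell that has already ended. Its deadline is therefore at least $t$ or at most $l$. So $\tau\mapsto R_j-\phi_j(\tau)$ is affine on $[\tau_j,\tau_t]$. Its value at $\tau_t$ is at most $Y$, by (15). Its value at $\tau_j$ is
$$v_j:=R_j-\phi_j(\tau_j)=\epsilon_j+m_j.$$

For a head step $j$, this gives $u_j\le(1-\lambda_j)v_j+\lambda_jY$. Since $R_{j+1}\le R_j$,
$$v_{j+1}\le u_j-h_j\le(1-\lambda_j)v_j+\lambda_jY-A\lambda_j(v_j-\zeta Y).$$
With $\bar v=(1+A\zeta)Y/(1+A)$, this becomes
$$v_{j+1}-\bar v\le\big(1-(1+A)\lambda_j\big)(v_j-\bar v).$$

We iterate this inequality over the head. Initially $v_l\le Y$, so $v_l-\bar v\le AY/(1+A)$. Bernoulli's inequality gives $0\le1-(1+A)\lambda_j\le(1-\lambda_j)^{1+A}$. Moreover,
$$\prod_{j=l}^{l_0-1}(1-\lambda_j)=\frac{\tau_t-\tau_{l_0}}{\tau_t-\tau_l}\le(1+\varepsilon)(1-\pi).$$
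Together these bounds give $v_{l_0}\le\rho'Y$.

Thus the affine function $R_{l_0}-\phi_{l_0}$ is at most $\rho'Y$ at $\tau_{l_0}$ and at most $Y$ at $\tau_t$. Child $i$ ends at a fraction at most $(1+\varepsilon)x_i$ of this interval. Therefore
$$R_{l_{i-1}}-\phi_{l_{i-1}}(\tau_{l_i})\le R_{l_0}-\phi_{l_0}(\tau_{l_i})\le y_iY,$$
by (14) for $i<n$, and by $y_n=1$ for $i=n$. This is (15) for the children. ∎

### B.6 Proof of Theorem 2.7

Theorem 2.4 with $Q=\infty$ gives $E_k^*\ge C^{-1}k^{-(1+\nu)/2}$ for every $c$. If $2c>p$, Theorem 2.6 with $\bar\gamma=p$ gives the matching upper bound. If $2c\le p$, letting $\bar\gamma\uparrow2c$ in Theorem 2.6 gives $\alpha^*\ge\nu/(1-2c)$. At $2c=p$, this value is $(1+\nu)/2$. We have proved part 1 and the first inequality of part 2.

Now let $2c<p$. In Proposition 2.8, take $x_i=i/n$, with $n$ so large that $\frac{n-1}np>2c$. As $\pi\to0$, we have $1-\rho=\pi/c+O(\pi^2)$. For $\beta=1$, Jensen's inequality bounds the sum in (3) from below by
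$$(1-\pi)\Big(1-\frac{n-1}{2n}(1-\rho)\Big)^{-p}=1+\pi\Big(\frac{n-1}n\cdot\frac p{2c}-1\Big)+O(\pi^2).$$
This exceeds $1$ for small $\pi$. By continuity, (3) then holds for some $\beta>1$. Hence
$$\alpha^*\le\frac{1+\nu}{2\beta}<\frac{1+\nu}2,$$
which completes part 2.

For $\nu=1$, part 3 follows from part 1. For $\nu<1$, fix $1\le\beta<1/(1-p)$. Since $(1-p)\beta<1$, some small $x\in(0,1)$ satisfies
$$x^{(1-p)\beta}+(1-x)^\beta>1.$$
Take $n=2$, $x_1=x$ and $\pi=\sqrt c$. As $c\to0$, both $\pi$ and $\rho\le c+e^{-1/\sqrt c}$ tend to zero. The sum in (3) therefore tends to $x^{(1-p)\beta}+(1-x)^\beta$, and so
$$\limsup_{c\to0}\alpha^*\le\frac{1+\nu}{2\beta}.$$
Letting $\beta\uparrow1/(1-p)$ gives $\limsup_{c\to0}\alpha^*\le\nu$. Part 2 gives $\alpha^*\ge\nu$, which proves part 3. ∎
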